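# Position and Attitude Accuracy of Solid Spacecraft Formations using Line-of-Sight Observations: A Circle Criterion for the Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately $n$ spacecraft can be located when each one observes only the lines-of-sight to its neighbors, in its own unknown body frame, and a few leaders know their positions. The spacecraft fill a convex polytope of fixed shape and are linked by a well-shaped tetrahedral network. The leaders form a fixed non-collinear pattern, and every link is within a small fixed relative error of its desired value. Each line-of-sight is read three times, with independent bounded errors of known regular density and of small size $\sigma$, which need not decrease with $n$. In units of the spacing, the minimax root-mean-square position error is of order $\sigma$ if the leaders do not lie on a circle, and of order $\sigma n^{1/6}$ if they do. The attitude error is of order $\sigma$ in both cases. Thus three leaders determine the formation, but a fourth is needed to stop errors from accumulating. The same criterion is obtained for the linearized closed loop of a direct line-of-sight controller.

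## I. Introduction

A large aperture assembled from many small spacecraft is useful only if the position and the attitude of every member are known precisely. Cameras that observe neighboring spacecraft are attractive for this purpose, and their line-of-sight (LOS) observations are known to determine relative attitudes [2]. Wu and Lee [1] feed such observations directly into the attitude controllers of a serial chain of arbitrary length, with the aim of reducing the accumulation of sensor errors. Their analysis is noise-free, and their control forces use relative positions supplied by other means.

Rigidity theory describes when exact LOS observations determine the positions as well [3], [4]. The growth of errors with the size of a network has been studied for linear relative measurements [5], for linear feedback [6], and through Fisher information [7]. For nonlinear measurements at a fixed noise level, Abbe et al. [8] proved that noisy relative rotations on a three-dimensional grid give attitudes whose error is bounded independently of the size.

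However, these results do not give the position accuracy of a large LOS network. Such a network measures no distance and has no common frame, so both scale and orientation must be handed from neighbor to neighbor. Linearization does not settle the question either. A nonlinear operation on readings with noise $\sigma$ can create a bias of order $\sigma^2$ per link, and across a large formation this may exceed every first-order term.

This paper finds the exact order of the best possible error, for solid formations near a desired configuration and small bounded noise of known law. The answer depends on one geometric condition. If the leaders are not on a circle, each spacecraft can be located to $O(\sigma)$ times the distance between neighbors, however large the formation is. If they are on a circle, as three leaders always are, the optimal error grows like $\sigma n^{1/6}$. The obstruction is a Möbius deformation that fixes the circle and is nearly invisible to local angles.

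Several ingredients are borrowed. Averaging over rarely intersecting paths comes from [8], and such paths were constructed in [9], [10]. Removing bias by complex noise follows an idea of Stefanski for Gaussian errors [11]. The integral representation of a displacement by its shear is due to Reshetnyak [12]. The new step combines them on a graded family of scales so that the nonlinear bias becomes summable. The resulting estimator is centralized, and its constants are far from optimized.

## II. Problem Formulation

### A. Dynamic Model and Network

The $i$-th spacecraft has position $x_i\in\mathbb R^3$ and attitude $R_i\in\mathsf{SO}(3)$, with
$$m_i\ddot x_i=f_i,\qquad J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=u_i,\qquad \dot R_i=R_i[\Omega_i]_\times .$$
Here $[\Omega]_\times y=\Omega\times y$. The dynamics are used only in Section IV-B. Elsewhere, all readings refer to one configuration.

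Fix a compact convex polytope $\mathcal D_0\subset\mathbb R^3$ with nonempty interior, distinct points $a_1,\dots,a_k\in\mathcal D_0$, and a number $\kappa\ge1$. The points $a_l$ are not collinear, since collinear leaders would leave a rotation unobservable. They are called *concyclic* if one circle contains all of them. For $N\geq 1$, let $\mathcal D=N\mathcal D_0$.

**Assumption 1.** The desired positions $x_1^d,\dots,x_n^d$, with $n>k$, are the vertices of a face-to-face subdivision of $\mathcal D$ into tetrahedra of diameter at most $\kappa$ and volume at least $1/\kappa$. The first $k$ spacecraft are the leaders, and $x_l^d=Na_l$ for $l\le k$.

Thus $n$ is of order $N^3$, and the number of neighbors is bounded. Let $X:\mathcal D\to\mathbb R^3$ be the piecewise affine map with $X(x_i^d)=x_i$. Write $F=\nabla X$, and let $F_T$ be its value on a tetrahedron $T$.

**Assumption 2.** The formation is *admissible*: $x_l=x_l^d$ for each leader, and $\|F_T-I\|\le\varepsilon$ for each $T$. The attitudes are arbitrary and unknown.

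This allows position errors of order $\varepsilon N$.

### B. Line-of-Sight Measurements

In both directions along every edge, the vector
$$b_{ij}=R_i^T\frac{x_j-x_i}{\|x_j-x_i\|}$$
is read in three frames, as $y_{ij}^{(f)}=b_{ij}+\sigma\xi_{ij}^{(f)}$ for $f=1,2,3$.

**Assumption 3.** All scalar components of the errors are independent and have a known density $\nu$. It has mean zero, it is supported in $[-1,1]$, and $\sqrt\nu\in H^1(\mathbb R)$.

An example is $\nu(t)=\cos^2(\pi t/2)$ on $[-1,1]$.

### C. Formation Accuracy Problem

The optimal position and attitude errors are
$$e_x=\inf\ \sup\ \max_i\big(\mathbb E\|\hat x_i-x_i\|^2\big)^{1/2},\qquad e_R=\inf\ \sup\ \max_i\big(\mathbb E\|\hat R_i-R_i\|^2\big)^{1/2}.$$
The infimum is over all estimators, possibly randomized, and the supremum is over admissible formations. The goal is to find their orders.

Throughout, $0<\sigma\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is sufficiently small. The positive constants $\varepsilon_0,c,C$ depend only on $\mathcal D_0$, the points $a_l$, $\kappa$ and $\nu$. The symbol $\asymp$ means equality up to such constants. The mean over a set $Q$ is $\langle\cdot\rangle_Q$. For a $3\times3$ matrix, $\tau(M)=\frac13\operatorname{tr}M$ and $M^\circ=M-\tau(M)I$. Transposes of complex matrices are not conjugated.

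## III. Unbiased Variables and Shear

This section collects the four tools used for the upper bounds. In these bounds the first frame is held fixed, and all estimates are uniform in it.

### A. Complex Readings

Let $b$ be the list of all scalar components of the true LOS vectors.

**Proposition 1.** There is an absolute constant $C_0\ge1$ with the following property. Let $\Pi$ be the closed complex polydisc of radius $3C_0\sigma$ about the first frame. Each further frame can be converted into a random point $\tilde b\in\Pi$ with independent coordinates such that, for every $g$ holomorphic near $\Pi$, averaging $g(\tilde b)$ over any set of coordinates replaces those coordinates by their true values. In particular, $\mathbb E g(\tilde b)=g(b)$.

*Proof.* See Appendix B.

### B. Block Averages

A *block of size $r$* is a set $Q=\mathcal D\cap B(z,r)$ with $z\in\mathcal D$ and $1\le r\le CN$. It is convex and contains a ball of radius $cr$. A *block average* is a quantity $\langle F\phi\rangle_Q$, where $\phi$ is a known matrix or vector weight with $\|\phi\|\le C$.

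Fix an even integer $p>240$, large enough for the absolute exponents that occur in the proof of Theorem 1. An estimate is called *$r$-accurate* if its error has $L^2$ norm at most $C\sigma r^{-1/2}$ and $L^p$ norm at most $C\sigma r^{-1/4}$.

**Proposition 2.** Let $A,A'$ be block averages on a block $Q$ of size $r$. There is a known function $W$, holomorphic near $\Pi$ and depending only on LOS measured within distance $C$ of $Q$, such that:

(i) $W(b)=c_QA^TA'$, where $c_Q\in[\frac12,2]$ depends on $Q$ and on the formation, but not on the weights;

(ii) $W(\tilde b)$ is an $r$-accurate estimate of $W(b)$.

*Proof.* See Appendix C.

**Proposition 3.** Using the first two frames:

(i) every block average of size $r$ has an $r$-accurate estimate;

(ii) $e_R\le C\sigma$ and $e_x\le C\sigma\sqrt N$.

*Proof.* See Appendix D.

### C. Recovering a Displacement from its Shear

The *shear* of a vector field $U$ is $\mathcal EU=\frac12(\nabla U+\nabla U^T)^\circ$. Fix a spacecraft $i$, and define
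$$\rho(z)=1+\operatorname{dist}\big(z,\{x_1^d,\dots,x_k^d,x_i^d\}\big).$$
Let $\rho_T$ be the value at the centroid of $T$. Then $\rho_T\le CN$, and
$$\sum_T\rho_T^{-\beta}\le C_\beta\quad(\beta>3),\qquad \sum_T\rho_T^{-\beta}\le C_\beta N^{3-\beta}\quad(0\le\beta<3).\tag{1}$$

**Proposition 4.** Suppose that the leaders are not concyclic. Let $P$ be piecewise affine on the mesh, fix the leaders, and satisfy $\|\nabla P-I\|\le c$ for a sufficiently small $c$. There is a linear map $\mathcal L$ from families of matrices $E=(E_T)$ to piecewise affine vector fields on $P(\mathcal D)$ such that:

(i) $\mathcal L\mathcal EU=U$ for every piecewise affine $U$ that vanishes at the leaders;

(ii) $\|(\mathcal LE)(P(x_i^d))\|\le C\sum_T\rho_T^{-2}\|E_T\|$;

(iii) $\|(\nabla\mathcal LE)_T\|\le C\sum_{T'}h_{TT'}\|E_{T'}\|$, where $h_{TT'}=(1+\operatorname{dist}(T,T'))^{-3}+N^{-1}\rho_{T'}^{-2}$.

Moreover,
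$$\sum_{T'}h_{TT'}\rho_{T'}^{-\beta}\le C_\beta\,\rho_T^{-\beta}\log(1+\rho_T)\qquad(0<\beta<1),\tag{2}$$
$$\sum_{T}\rho_T^{-\beta}h_{TT'}\le C_\beta\,\rho_{T'}^{-2}\qquad(2<\beta<3).\tag{3}$$

*Proof.* See Appendix E.

## IV. Formation Accuracy

### A. Optimal Position and Attitude Errors

**Theorem 1.** Under Assumptions 1–3, with $0<\sigma\le\varepsilon\le\varepsilon_0$, we have $e_R\asymp\sigma$ and
$$e_x\asymp\begin{cases}\sigma&\text{if the leaders are not concyclic},\\[2pt] \sigma n^{1/6}&\text{if the leaders are concyclic}.\end{cases}$$

*Proof of the lower bounds.* We use Le Cam's two-point method [13, Ch. 2]. A shift by $h$ changes $\sqrt\nu$ by at most $C|h|$ in $L^2$, and squared Hellinger distances are subadditive over independent readings. Suppose that two formations satisfy
$$\sum_{(i,j)}\|b_{ij}-b'_{ij}\|^2\le c\sigma^2\tag{4}$$
with $c$ small. Then the laws of their readings are within $\frac12$ in total variation. If a quantity differs by $\Delta$ between the two formations, every estimator of it has mean-square error at least $\Delta^2/8$ for one of them.

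Start from $x_i=x_i^d$ and $R_i=I$. Moving or rotating one follower by a small multiple of $\sigma$ preserves admissibility and satisfies (4). Hence $e_x,e_R\ge c\sigma$.

Now let the points $a_l$ lie on a circle with radius $r_0$ and unit normal $\eta$. Take its center as the origin, and set
$$V(y)=2(\eta\cdot y)y-(\|y\|^2-r_0^2)\eta.\tag{5}$$
This field has zero shear, and it vanishes exactly on the circle. For small $t$, its flow $g_t$ is conformal near $\mathcal D_0$, fixes every $a_l$, and equals $\mathrm{id}+tV+O(t^2)$ in $C^2$.

Put $x_i'=Ng_t(x_i^d/N)$, and let $R_i'$ be the rotation factor of $\nabla g_t(x_i^d/N)$. By Taylor's formula, $\|b_{ij}'-b_{ij}\|\le Ct/N$. The sum in (4) is therefore at most $CNt^2$, and $\|F'-I\|\le Ct$. Choose $t$ to be a small multiple of $\sigma N^{-1/2}$. Then the new formation is admissible and (4) holds.

Some corner of $\mathcal D_0$ is off the circle. The spacecraft at the corresponding corner of $\mathcal D$ moves by at least $cNt\asymp\sigma\sqrt N\asymp\sigma n^{1/6}$.

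*Proof of the upper bounds.* By Proposition 3, it remains to show $e_x\le C\sigma$ when the leaders are not concyclic. Fix a spacecraft $i$, and define $\rho$ as in Section III-C.

*Step 1: Graded smoothing.* For $z\in\mathcal D$, let
$$t(z)=\frac{\varepsilon_0(\rho(z)^{1/4}-1)}N,\qquad Y_0(z)=\big\langle X\big((1-t(z))z+t(z)w\big)\big\rangle_{w\in\mathcal D}.$$
Let $Y$ be the piecewise affine interpolant of $Y_0$. It fixes the leaders, and $Y(x_i^d)=x_i$. Where $t>0$,
$$\nabla Y_0=\big\langle F((1-t)z+tw)\,[(1-t)I+(w-z)\nabla t^T]\big\rangle_{w\in\mathcal D},$$
and the corresponding formula holds for derivatives along edges. Since $t+N\|\nabla t\|\le C\varepsilon_0$, we have $\|\nabla Y-I\|\le C_1\varepsilon_0$, with $C_1$ independent of $\varepsilon_0$.

Integrate along the edges of a tetrahedron $T$. This expresses $A_T=(\nabla Y)_T$ as a known combination of the matrices $F_{T'}$ within distance $C\rho_T^{1/4}$ of $T$. Each weight is at most $C\rho_T^{-3/4}$, because $\min\{1,(tN)^{-3}\}\le C\rho^{-3/4}$. Thus $A_T$ is a block average of size $r_T\asymp\rho_T^{1/4}$.

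Let $W_T$ be the function given by Proposition 2 for the pair $(A_T,A_T)$, so that $W_T(b)=c_TA_T^TA_T$. If $\delta_T$ are the errors of any $r_T$-accurate estimates, then (1) gives
$$\mathbb E\max_T\big(\rho_T^{1/20}\|\delta_T\|\big)^p\le C\sigma^p\sum_T\rho_T^{-p/80}\le C\sigma^p.\tag{6}$$

*Step 2: A preliminary fit.* From the first two frames, Propositions 2 and 3 give $r_T$-accurate estimates $\hat A_T$ of $A_T$ and $\hat c_T\in[\frac12,2]$ of $c_T=\tau(W_T(b))/\tau(A_T^TA_T)$.

Among piecewise affine maps that fix the leaders and satisfy $\|\nabla P-I\|\le C_1\varepsilon_0$, choose $P$ to minimize $\max_T\rho_T^{1/20}\|P_T-\hat A_T\|$, where $P_T=(\nabla P)_T$. Since $Y$ is a competitor, (6) also holds for $\delta_T=P_T-A_T$.

Let $U=Y\circ P^{-1}-\mathrm{id}$ on $P(\mathcal D)$. It vanishes at the leaders, its gradient on $P(T)$ is $H_T=A_TP_T^{-1}-I$, and
$$x_i=P(x_i^d)+U(P(x_i^d)).\tag{7}$$
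Let $\tilde b$ be the complex reading made from the third frame. Define
$$S_T=\hat c_T^{-1}P_T^{-T}W_T(b)P_T^{-1}-I,$$
and define $\tilde S_T$ in the same way with $\tilde b$ in place of $b$. Then $I+S_T=(c_T/\hat c_T)\Gamma(H_T)$, where $\Gamma(H)=(I+H)^T(I+H)$. By (6),
$$\Lambda=\max_T\rho_T^{1/20}\big(\|H_T\|+\|S_T\|+\|\tilde S_T\|\big)\quad\text{satisfies}\quad\mathbb E\Lambda^p\le C\sigma^p.\tag{8}$$

*Step 3: A polynomial estimator.* Since $I+S$ is a scalar multiple of $\Gamma=\Gamma(H)$, we have $(1+\tau(S))\Gamma^\circ=\tau(\Gamma)S^\circ$. Also $\Gamma^\circ=2\mathcal EU+(H^TH)^\circ$. Hence, on every tetrahedron,
$$\mathcal EU=\Phi(S,H):=\tfrac12\big[\tau(\Gamma)S^\circ-\tau(S)\Gamma^\circ-(H^TH)^\circ\big].$$
The polynomial $\Phi$ equals $\frac12S^\circ$ plus terms of degree two and three. By Proposition 4(i), $U=\mathcal L\Phi(S,H)$.

For any complex family $Z=(Z_T)$, define
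$$H^0=0,\qquad H^{j+1}=\nabla\mathcal L\Phi(Z,H^j),\qquad\Psi(Z)=\big(\mathcal L\Phi(Z,H^{24})\big)(P(x_i^d)).$$
Then $\Psi$ is a polynomial whose coefficients depend only on the preliminary fit. The estimator is
$$\hat x_i=P(x_i^d)+\operatorname{Re}\Psi(\tilde S).$$

Below, $M$ denotes quantities of the form $C(1+\Lambda)^q$, where $q$ is absolute because the number of iterations is fixed. We take $p\ge2q+2$.

Suppose that $\|Z_T\|\le\Lambda\rho_T^{-1/20}$. If $\|H_T^j\|\le M\Lambda\rho_T^{-1/25}$, then $\|\Phi(Z_T,H^j_T)\|\le M\Lambda\rho_T^{-1/20}$. By (2) and induction, for $j\le24$,
$$\|H^j_T\|\le M\Lambda\rho_T^{-1/25},\qquad\|\partial_H\Phi(Z_T,H^j_T)\|\le M\rho_T^{-1/25},\qquad\|\partial_Z\Phi(Z_T,H^j_T)\|\le M.\tag{9}$$

*Step 4: Bias.* The map $\tilde b\mapsto\Psi(\tilde S)$ is holomorphic near $\Pi$. By Proposition 1, its mean, given the preliminary fit, is exactly $\Psi(S)$.

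Run the iteration with $Z=S$. Then
$$H-H^{j+1}=\nabla\mathcal L\,[\Phi(S,H)-\Phi(S,H^j)].$$
By (8) and (9), the bracket is at most $M\rho_T^{-1/25}\|H_T-H_T^j\|$ on $T$. It follows by induction that
$$\|H_T-H^j_T\|\le M\Lambda\,\rho_T^{-(j+1)/26},\qquad 0\le j\le24.$$
Indeed, each step uses (2) with $\beta=\frac{j+1}{26}+\frac1{25}<1$, and the logarithm is absorbed because $\frac1{25}>\frac1{26}$.

Since $\frac{25}{26}+\frac1{25}=1+\frac1{650}$, Proposition 4(ii) and (1) give
$$\|U(P(x_i^d))-\Psi(S)\|\le M\Lambda\sum_T\rho_T^{-3-1/650}\le M\Lambda.\tag{10}$$
By (8), this has mean square at most $C\sigma^2$.

*Step 5: Variance.* For $Z$ as in Step 3, we claim that
$$\|\partial\Psi/\partial Z_T\|\le M\rho_T^{-2}.\tag{11}$$
Apply the chain rule backward through the iteration. By Proposition 4(ii), the derivative of $\Psi$ with respect to $\Phi(Z_T,H_T^{24})$ is at most $C\rho_T^{-2}$. By (9), the derivative with respect to $H_T^{24}$ is at most $M\rho_T^{-2-1/25}$. By (3), the derivative with respect to $\Phi(Z_T,H_T^{23})$ is again at most $M\rho_T^{-2}$. Repeating this, and adding the contributions of $Z_T$ at the 25 stages, proves (11).

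Next, divide each shell $\{2^j\le\rho<2^{j+1}\}$ by a grid of side $2^{j/4}$. Group the coordinates of $\tilde b$ according to the cell containing the desired position of the observing spacecraft. Shell $j$ has at most $C2^{9j/4}$ groups. Each of them affects $\tilde S_T$ for at most $C2^{3j/4}$ tetrahedra, all with $\rho_T\asymp2^j$.

Replace one such group by an independent copy. The new family obeys (8) as well. Applying (11) on the segment between the two families shows that the change in $\Psi(\tilde S)$ has mean square at most $C\sigma^2(2^{3j/4}2^{-2j})^2$.

The Efron–Stein inequality [14] bounds the variance by half the sum of these mean squares. Applied conditionally on the preliminary fit, it yields
$$\mathbb E\|\Psi(\tilde S)-\Psi(S)\|^2\le C\sigma^2\sum_{j\ge0}2^{9j/4}2^{-5j/2}\le C\sigma^2.$$
Together with (7) and (10), this gives $\mathbb E\|\hat x_i-x_i\|^2\le C\sigma^2$. ∎

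### B. Direct Line-of-Sight Feedback

The circle criterion also applies, to first order, to a distributed controller in the style of [1]. Let $R_i^d$ be constant desired attitudes. Set
$$\ell_{ij}=\|x_j^d-x_i^d\|,\qquad s_{ij}=(x_j^d-x_i^d)/\ell_{ij},\qquad e_{ij}=y_{ij}\times (R_i^d)^Ts_{ij}.$$
Here $y_{ij}=b_{ij}+\sigma\xi_{ij}$, where the errors obey Assumption 3 and are constant in time. The leaders are held at their positions. For positive gains, the moments of all spacecraft and the body-frame forces of the followers are
$$u_i=-k_b\sum_je_{ij}-k_\Omega\Omega_i,$$
$$R_i^Tf_i=k_b(R_i^d)^T\sum_j\frac{s_{ij}\times(R_i^de_{ij}+R_j^de_{ji})}{\ell_{ij}}-k_vR_i^T\dot x_i.$$

**Proposition 5.** Linearize this closed loop, in the state and in $\sigma$, at the desired formation. The linear system converges exponentially to a steady state. Its position errors $\delta_i$ satisfy $\max_i\mathbb E\|\delta_i\|^2\le C\sigma^2$ if the leaders are not concyclic, and $\max_i\mathbb E\|\delta_i\|^2\ge c\sigma^2n^{1/3}$ if they are.

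*Proof.* Write $x_i=x_i^d+\delta_i$ and $R_i=\exp([\omega_i]_\times)R_i^d$. Let $\theta=(\delta,\omega)$, with $\delta=0$ at the leaders. The first-order change of $R_i^db_{ij}$ is
$$(\mathsf B\theta)_{ij}=(I-s_{ij}s_{ij}^T)(\delta_j-\delta_i)/\ell_{ij}-\omega_i\times s_{ij}.$$
Substitution gives
$$\mathsf M\ddot\theta+\mathsf K\dot\theta+k_b\mathsf B^T(\mathsf B\theta+\sigma\xi')=0,$$
where $\mathsf M,\mathsf K$ are positive definite and $\xi'_{ij}=R_i^d\xi_{ij}$.

Let $U$ interpolate $\delta$. Differentiating the formulas of Lemma 1 in the Appendix shows that $\mathcal EU$, and the jumps of $\nabla U$ across faces, are bounded by nearby entries of $\mathsf B\theta$. If $\mathsf B\theta=0$, then $U$ is an infinitesimal similarity with three non-collinear zeros. Hence $U=0$, and then $\omega=0$. So $\mathsf B$ is injective, and the system converges exponentially.

The steady state has covariance $\sigma^2\operatorname{Var}(\nu)(\mathsf B^T\mathsf B)^{-1}$. Therefore
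$$\mathbb E\|\delta_i\|^2\asymp\sigma^2\sup_{\theta\neq0}\frac{\|\delta_i\|^2}{\|\mathsf B\theta\|^2}.$$
If the leaders are not concyclic, the supremum is bounded, by Proposition 4(i),(ii) with $P=\mathrm{id}$, the Cauchy–Schwarz inequality, and (1).

If they are concyclic, take $\delta_i=NV(x_i^d/N)$ with $V$ from (5), and let $[\omega_i]_\times$ be the skew part of $\nabla V(x_i^d/N)$. Then $\|\mathsf B\theta\|^2\le CN$, while $\|\delta_i\|\ge cN$ at a corner off the circle. ∎

Unlike Theorem 1, this proposition makes no claim about the nonlinear system at fixed noise.

## V. Example

Place $n=(N+1)^3$ spacecraft at the integer points of $[0,N]^3$, with $N$ even. Divide each unit cube into six tetrahedra around its diagonal in the direction $(1,1,1)$. Each spacecraft observes at most 14 neighbors. Under the assumptions of Theorem 1, the optimal errors have the following orders.

| Leaders | Position | Attitude |
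|---|---|---|
| Any three corners | $\sigma n^{1/6}$ | $\sigma$ |
| The four corners of a face | $\sigma n^{1/6}$ | $\sigma$ |
| Three corners of a face and its center | $\sigma$ | $\sigma$ |
| Four non-coplanar corners | $\sigma$ | $\sigma$ |

All four arrangements determine the formation from exact measurements, so a rigidity test does not distinguish them.

## Appendix

### A. Lemmas

**Lemma 1.** Let $T,T'$ be tetrahedra at distance at most $2$. The matrices
$$G_T=F_T^TF_T/\tau(F_T^TF_T),\qquad K_{TT'}=F_T^{-1}F_{T'}$$
are given by known formulas in the LOS measured within distance $C$ of $T$. These formulas are holomorphic, with derivatives at most $C$, in a complex neighborhood of radius $c$ of the true values.

*Proof.* The cosines of the face angles of $X(T)$ are products $b_{ij}^Tb_{il}$. The law of sines then gives the ratios of its edge lengths, and hence $G_T$. Let $G_T=L_T^TL_T$ be the Cholesky factorization. Then $F_T=O_TL_T$, where $O_T$ is a positive multiple of a rotation.

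Any positive multiple $O$ of a rotation is determined by the images $w_1,w_2$ of two independent vectors $v_1,v_2$, because
$$O(v_1\times v_2)=\frac{\|v_1\|}{\|w_1\|}\,w_1\times w_2.\tag{12}$$
If $T,T'$ share a face with edge vectors $d_1,d_2$, then $O=O_T^{-1}O_{T'}$ sends $L_{T'}d_l$ to $L_Td_l$. This determines $K_{TT'}=L_T^{-1}OL_{T'}$. In general, multiply along a face-to-face chain of bounded length, which exists since $\mathcal D$ is convex.

The formulas use boundedly many arithmetic operations and square roots, with denominators and radicands bounded away from zero. This gives the extension. ∎

The next lemma concerns a random path in a block $Q$ of size $r$. Choose a ball $B(z_Q,2c_0r)\subset Q$. Take $o$ uniformly in $B(z_Q,c_0r)$ and, independently, $z$ uniformly in $Q$. Let $L$ be the power of two with $L/2<1+\|z-o\|\le L$. For $0\le t\le L$, set
$$\gamma(t)=o+\frac tL(z-o)+c_1\sum_{m\ge0}\sum_{l\in\mathbb Z}2^{3m/4}\big(1-|2^{-m}t-l|\big)_+\,\zeta_{ml}.$$
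Only tents supported in $[0,L]$ are included, and the $\zeta_{ml}$ are independent and uniform in the unit ball.

The last term is $13c_1$-Lipschitz and vanishes at both ends. By convexity, $Q$ contains the ball of radius $(1-t/L)c_0r$ about $o+\frac tL(z-o)$. Since $L\le6r$, the path stays in $Q$ if $c_1$ is small. It is 2-Lipschitz, and $\|\gamma(t)-\gamma(t')\|\ge|t-t'|/8$ when $L\ge4$.

The *nodes* of the path are its points at integer times. Call a set $\Sigma$ *thin* if its volume in every ball of radius $s$ is at most $Cs$. A neighborhood of bounded radius of the nodes of two such paths is thin.

**Lemma 2.** Let $J$ be the number of nodes in a fixed thin set $\Sigma$. There is $\lambda_0>0$, independent of $Q$ and $\Sigma$, such that $\mathbb Ee^{\lambda_0J}\le1+C/r$. In particular, $\mathbb P(J>0)\le C/r$.

*Proof.* We show that $\mathbb E\binom Jj\le C^j/r$ for $j\ge1$. The lemma then follows by expanding $(1+\lambda)^J$ for small $\lambda$.

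Fix a value of $L$ and integer times $t_1<\dots<t_j$. Suppose that $j\ge2$, and put $d=1+\min\{t_j-t_{j-1},L-t_j\}$. If $d\ge3$, some tent of width $\asymp d$ is supported in $(t_{j-1},L]$ and is at least $\frac12$ at $t_j$. Its coefficient does not affect the earlier nodes. Given all other variables, $\gamma(t_j)$ is uniform in a ball of radius at least $cd^{3/4}$. It therefore lies in $\Sigma$ with probability at most $Cd^{-3/2}$. This bound is trivial for $d<3$, and its sum over $t_j$ is at most $C$. Removing $t_j,\dots,t_2$ in turn costs a factor $C^{j-1}$.

For the remaining time, the pair $(z-o,\ o+\frac{t_1}L(z-o))$ has density at most $Cr^{-6}$, since the change of variables from $(o,z)$ preserves volume. Also, $\Sigma\cap Q$ has volume at most $Cr$. The probability that $L$ takes the given value and $\gamma(t_1)\in\Sigma$ is thus at most $CL^3r^{-5}$. Summing over $t_1$, and over powers of two $L\le6r$, gives $C/r$. ∎

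### B. Proof of Proposition 1

We use the minimum modulus theorem [15, Ch. I, Thm. 11]. If $g$ is holomorphic on $|\lambda|\le2eR$, $g(0)=1$ and $0<\eta<1$, then
$$\log|g(\lambda)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\lambda'|=2eR}|g(\lambda')|$$
on $|\lambda|\le R$, outside discs whose radii sum to at most $4\eta R$.

Apply this to $\mu(\lambda)=\mathbb Ee^{\lambda\xi}$, for a scalar error $\xi$, with $R=2j$ and $\eta=1/32$. Since $|\mu(\lambda)|\le e^{|\lambda|}$, for each integer $j\ge1$ there is a circle about the origin, of radius between $j$ and $2j$, on which $|\mu|\ge e^{-Cj}$ with $C$ absolute. Integrating over this circle, define
$$\psi_j(y)=\frac{j!}{2\pi\mathrm i}\oint\frac{e^{\lambda y}}{\mu(\lambda)\lambda^{j+1}}\,d\lambda.$$
Then $\mathbb E\psi_j(t+\xi)=t^j$, and $|\psi_j|\le C_0^j$ on $[-2,2]$ for an absolute $C_0\ge1$.

Consider one scalar component $b$, with first reading $y$ and a further reading $y'$. Put $t=(b-y)/\sigma\in[-1,1]$. The observable number $v=(y'-y)/\sigma$ equals $t+\xi$. Draw an angle $\vartheta$ from the density
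$$\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{j\ge1}\psi_j(v)(3C_0)^{-j}e^{-\mathrm ij\vartheta}\Big),$$
which is nonnegative because $2\sum_{j\ge1}3^{-j}=1$. Set $\tilde b=y+3C_0\sigma e^{\mathrm i\vartheta}$. Then
$$\mathbb E(\tilde b-y)^j=\sigma^j\,\mathbb E\psi_j(v)=(b-y)^j\qquad(j\ge1).$$
Do this independently for all components. The assertion follows by integrating the power series of $g$, which converges uniformly on $\Pi$. ∎

### C. Proof of Proposition 2

A *sample* consists of a point $o$ and two paths $\gamma,\gamma'$ from $o$, with endpoints $z,z'$, which are independent given $o$. Assign a containing tetrahedron to each node. Let $K_\gamma$ be the ordered product of the formulas $K_{TT'}$ along $\gamma$, and let $G_o$ be the formula $G_T$ at $o$. Define $W$ as the average over samples of
$$\phi(z)^TK_\gamma^T\,G_o\,K_{\gamma'}\phi'(z').\tag{13}$$
By Lemma 1, this is holomorphic near $\Pi$ for small $\sigma$, and it uses only LOS measured near $Q$. At the true values the product telescopes to $K_\gamma=F(o)^{-1}F(z)$. Since $o,z,z'$ are independent, (i) follows, with $c_Q$ the mean of $1/\tau(F(o)^TF(o))$.

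For (ii), fix a matrix entry. Its $p$-th absolute error moment is an average, over $p$ independent samples, of
$$\mathbb E[w_1\bar w_2\cdots w_{p-1}\bar w_p],$$
where $w_l$ is the error of (13) at $\tilde b$ for sample $l$.

Let $J_{lm}$ count the nodes of sample $l$ within distance $C$ of a node of sample $m$, and put $J_l=\sum_{m\ne l}J_{lm}$. By Proposition 1, every coordinate of $\tilde b$ used by only one sample can be replaced by its true value. After this replacement, at most $CJ_l$ factors of sample $l$ differ from their true values. For an affected factor, $F_TK_{TT'}F_{T'}^{-1}=I+O(\sigma)$, and for an unaffected one this matrix is $I$. The error of $G_o$ is likewise $O(\sigma)$ or zero. Thus the moment is at most
$$C\,\mathbb E\prod_{l=1}^p(e^{C\sigma J_l}-1)\le C\sigma^p\,\mathbb E\prod_{l=1}^p(e^{\lambda J_l}-1),\qquad\lambda=\frac{\lambda_0}{4p^2}.\tag{14}$$
The inequality uses convexity and $C\sigma\le\lambda$. This restriction on $\sigma$ does not involve the bound on the weights.

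By Lemma 2 and the Cauchy–Schwarz inequality, $\mathbb Ee^{\lambda_0J_{lm}/2}\le1+C/r$, conditionally on sample $m$. Hölder's inequality then gives $\mathbb Ee^{2\lambda\sum_lJ_l}\le C$.

The product in (14) vanishes unless the graph with edges $\{l,m\}$ for $J_{lm}>0$ has no isolated vertex. In that case it contains a forest with at least $p/2$ edges. By removing leaves and using Lemma 2, we see that this has probability at most $Cr^{-p/2}$. By Cauchy–Schwarz, (14) is at most $C\sigma^pr^{-p/4}$.

For the second moment, use two samples and
$$(e^{\lambda J_1}-1)(e^{\lambda J_2}-1)\le\tfrac12\sum_{l=1}^2(e^{2\lambda J_l}-1).$$
This gives $C\sigma^2/r$. ∎

### D. Proof of Proposition 3

Whenever a list of quantities is estimated, replace the estimate by a nearest value that the list takes on an admissible formation. This at most doubles the error. It also keeps the operations below in ranges where they are Lipschitz.

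Let $A$ be a block average on $\mathcal D\cap B(z,r)$. Let $A_j$ be the mean of $F$ on $Q_j=\mathcal D\cap B(z,2^jr)$, stopping at the first index $m$ with $Q_m=\mathcal D$. Each $A_j$ is within $\varepsilon$ of $I$, and $A_m=\bar F:=\langle F\rangle_{\mathcal D}$.

Proposition 2 on $Q_{j+1}$ estimates $A_{j+1}^TA_{j+1}$ and $A_{j+1}^TA_j$ with the same scalar factor. Their quotient gives a $2^jr$-accurate estimate of $A_{j+1}^{-1}A_j$. Similarly, $A_0^{-1}A$ has an $r$-accurate estimate.

Multiply these estimates. Let $\delta$ be the sum of the norms of their errors. Since the true partial products are bounded, the error of the product is at most $C(e^{C\delta}-1)$. After projection it is also bounded, and hence at most $C\delta$. Summing geometric series shows that $\bar F^{-1}A$ has an $r$-accurate estimate.

Next, integrate $F$ along the segment from $w$ to $x_i^d$, and average over $w\in\mathcal D$. This gives
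$$x_i-\langle X\rangle_{\mathcal D}=\int_{\mathcal D}F(z)g_i(z)\,dz,\qquad\|g_i(z)\|\le C\|z-x_i^d\|^{-2},$$
with $g_i$ known. Replace $g_i$ by its mean on each tetrahedron, and split the integral into dyadic shells. We obtain
$$x_i-\langle X\rangle_{\mathcal D}=\sum_{1\le2^j\le CN}2^jA_{ij},\tag{15}$$
where $A_{ij}$ is a vector block average of size $2^j$.

Number the leaders so that the first three are not collinear. By (15), the vectors $\bar F^{-1}(x_l-x_1)/N=\bar F^{-1}(a_l-a_1)$, for $l=2,3$, have $N$-accurate estimates. By Proposition 2, so does $\bar F^T\bar F/\tau(\bar F^T\bar F)$. These quantities determine $\bar F$ in a Lipschitz manner, through the Cholesky factorization and (12). Hence $\bar F$ has an $N$-accurate estimate, and (i) follows.

Subtracting (15) for the first leader gives an estimate of $x_i$ with $L^2$ error at most $C\sigma\sum_j2^{j/2}\le C\sigma\sqrt N$.

Finally, $F_T$ is a block average of bounded size, so it is estimated with $L^2$ error $C\sigma$. For $T$ containing $x_i^d$, this gives the inertial directions of two edges at spacecraft $i$. The first frame gives the same directions in its body frame, to within $C\sigma$. The two pairs determine $R_i$ in a Lipschitz manner. ∎

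### E. Proof of Proposition 4

*The domain.* Extend $P-\mathrm{id}$ to $\mathbb R^3$ with a small Lipschitz constant $c'$. Then $P$ is bi-Lipschitz, and $P^{-1}-\mathrm{id}$ is $2c'$-Lipschitz. Choose $B(z_0,r)\subset\mathcal D$ with $r\asymp N$.

Let $z\in\mathcal D$, $z'\in B(z_0,r/2)$ and $0\le t\le1$. The preimage of $(1-t)P(z)+tP(z')$ lies within $Cc'tN\le tr/2$ of $(1-t)z+tz'$, so it lies in $\mathcal D$. Hence $P(\mathcal D)$ is star-shaped with respect to a ball of radius $\asymp N$. Let $\chi$ be a smooth probability density in this ball, obtained by rescaling a fixed one.

*The representation.* Sobolev's integral form of Taylor's formula [16, Ch. 4] is
$$U(y)=\mathcal T^2U(y)+\sum_{|\alpha|=3}\int k_\alpha(y,w)\,\partial^\alpha U(w)\,dw,$$
$$k_\alpha(y,w)=\frac3{\alpha!}(y-w)^\alpha\int_1^\infty\chi(y+t(w-y))\,t^2dt.$$
Here $\mathcal T^jU$ is the Taylor polynomial of degree $j$, averaged over its base point with density $\chi$. For $y\in P(\mathcal D)$, the kernel is supported in $P(\mathcal D)$, and its derivatives of order $j$ are $O(\|y-w\|^{-j})$.

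Every third derivative of $U$ is a constant linear combination of second derivatives of $\mathcal EU$. To see this, write the symmetric gradient as $e=\mathcal EU+\varphi I$. Then
$$\partial_j\partial_lU_m=\partial_je_{ml}+\partial_le_{mj}-\partial_me_{jl},$$
so it suffices to treat the second derivatives of $\varphi$. The identity
$$\Delta e_{jl}+\partial_j\partial_l\operatorname{tr}e-\sum_m(\partial_j\partial_me_{ml}+\partial_l\partial_me_{mj})=0$$
expresses $\nabla^2\varphi+(\Delta\varphi)I$ through second derivatives of $\mathcal EU$. Taking the trace gives $\Delta\varphi$, and hence $\nabla^2\varphi$.

Two integrations by parts now give, with $U_0=\mathcal T^2U$,
$$U(y)=U_0(y)+\int\mathsf k_0(y,w)\,\mathcal EU(w)\,dw,\tag{16}$$
$$\|\mathsf k_0\|\le C\|y-w\|^{-2},\qquad\|\nabla_y\mathsf k_0\|\le C\|y-w\|^{-3}.$$
The boundary terms on small spheres about $y$ tend to zero. The formula extends to Lipschitz $U$ by mollification. Also, $\mathcal EU_0=\mathcal T^1(\mathcal EU)$. After one integration by parts, this is an integral of $\mathcal EU$ against a kernel bounded by $CN^{-3}$.

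*The leaders.* The quadratic fields with zero shear are the conformal Killing fields
$$v+\omega\times y+\lambda y+2(\eta\cdot y)y-\|y\|^2\eta.$$
Suppose that a nonzero field of this form vanishes at all the points $a_l$. Take $a_1$ as the origin, so that $v=0$. The inversion $y^*=y/\|y\|^2$ transforms it into $\omega\times y^*-\lambda y^*-\eta$. This field has at least two zeros, which forces $\lambda=0$, and its zero set is then a line. The points $a_l$ therefore lie on a circle or a line, contrary to the hypothesis.

Consequently, the map $U_0\mapsto(\mathcal EU_0,U_0(x_1^d),\dots,U_0(x_k^d))$ is injective on quadratic fields. After rescaling by $N$, it has a fixed linear left inverse, which gives
$$\sup\|U_0\|+N\sup\|\nabla U_0\|\le C\Big(N\sup\|\mathcal EU_0\|+\sum_{l\le k}\|U_0(x_l^d)\|\Big)$$
on $P(\mathcal D)$. If $U$ vanishes at the leaders, (16) expresses each $U_0(x_l^d)$ through $\mathcal EU$. Hence $U_0(y)=\int\mathsf k_1(y,w)\mathcal EU(w)\,dw$, with
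$$\|\mathsf k_1\|+N\|\nabla_y\mathsf k_1\|\le C\sum_{l\le k}\|w-x_l^d\|^{-2}.$$

Regard $E$ as the field equal to $E_T$ on $P(T)$. Define $\mathcal LE$ as the piecewise affine interpolant of $\int(\mathsf k_0+\mathsf k_1)E$. This gives (i). Integrating the kernel bounds over tetrahedra gives (ii). For (iii), take differences along the edges of $P(T)$, using the bound on $\mathsf k_0$ for nearby $T'$ and the gradient bounds otherwise.

*The sums.* For $0<\beta<3$,
$$\sum_{T'}(1+\operatorname{dist}(T,T'))^{-3}\rho_{T'}^{-\beta}\le C_\beta\,\rho_T^{-\beta}\log(1+\rho_T).\tag{17}$$
It suffices to treat each of the $k+1$ points in the definition of $\rho$ separately. Tetrahedra within $\rho_T/2$ of $T$ give the logarithmic term. The others within $2\rho_T$ of the point contribute $C\rho_T^{-3}\rho_T^{3-\beta}$, and the remaining tail is at most $C\rho_T^{-\beta}$.

By (1), the second term of $h$ contributes $CN^{-\beta}\le C\rho_T^{-\beta}$ to (2), and $CN^{2-\beta}\rho_{T'}^{-2}\le C\rho_{T'}^{-2}$ to (3). Together with (17), this proves both bounds. ∎
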